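# Model-Free Primal-Dual Methods with Deterministic Exploration: The Optimal Period Is of Order $n(\log n)^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free feedback optimization replaces the gradient by a two-point measurement along a periodic exploration signal, so that one period imitates one gradient step. This paper determines how long the period must be for that step to have full size. Consider quadratic costs in $n$ variables with condition number at most $\kappa\ge2$, and a period $n\le T\le n(\log_2n)^{2/3}$. Over all signals with identity covariance and all descent step sizes, the largest fraction of the optimality gap that one period is guaranteed to remove is of order $(T/n)^{3/2}/(\kappa\log n)$. Matching one gradient step therefore takes a period of order $n(\log n)^{2/3}$. For fixed $\kappa$, random exploration needs order $n$ steps and harmonic sinusoids need at least order $n\log n$. The optimum is attained by playing the sinusoidal samples in an explicit scrambled order. The same signal gives a primal-dual tracking bound with explicit dependence on the dimension.

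## I. Introduction

Consider a network with $n$ controllable inputs and a cost $F$ that can be measured but not differentiated. Chen, Bernstein, Devraj and Meyn [1] control such a network using a deterministic exploration signal $\xi_k\in\mathbb R^n$. In its simplest form, their update is

$$x_{k+1}=x_k-\frac{\alpha}{2\epsilon}\,\xi_k\big[F(x_k+\epsilon\xi_k)-F(x_k-\epsilon\xi_k)\big].$$

For a linear network with a quadratic cost, such as their linearized power flow problem, the difference quotient is exact:

$$x_{k+1}=x_k-\alpha\,\xi_k\xi_k^{\mathsf T}\nabla F(x_k).\tag{1}$$

The signal has period $T$, and $\xi_k\xi_k^{\mathsf T}$ averages to the identity. By [1, Lemma 2], one period then approximates a gradient step of size $\alpha T$ when $\alpha$ is small.

That argument treats all such signals alike. This paper asks *which signal is best, and how short its period can be if one period is to make as much progress as a full gradient step*. Identity covariance only requires $T\ge n$. However, the input moves while the gradient is being measured, and this makes a longer period necessary.

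To state the answer, let $\mathcal Q$ consist of the costs $F(x)=\frac12(x-x^*)^{\mathsf T}H(x-x^*)$ with $\mu I\preceq H\preceq LI$. Throughout, $n\ge2$ and

$$\kappa=L/\mu\ge2,\qquad J=\lceil\log_2n\rceil,\qquad\rho=T/n.$$

Define

$$\Delta(n,T)=\sup_{\xi,\alpha}\ \inf_{F\in\mathcal Q,\ x_0\ne x^*}\Big(1-\frac{F(x_T)}{F(x_0)}\Big),$$

where the supremum is over signals of period $T$ with identity covariance and over descent step sizes (Assumptions 2 and 3 below). Theorems 1 and 3 show that

$$c\,\frac{\rho^{3/2}}{\kappa J}\le\Delta(n,T)\le C\,\frac{\rho^{3/2}}{\kappa J}\qquad\text{for }1\le\rho\le J^{2/3}.\tag{2}$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. An exact gradient step removes a fraction of order $1/\kappa$. The shortest period that matches it thus has order $n(\log n)^{2/3}$.

### Literature Review

Two-point gradient estimates go back to Kiefer and Wolfowitz [2]. Random directions are analyzed in [3], [4], and deterministic ones in [5]. With independent directions on the sphere of radius $\sqrt n$ and $\alpha=1/(nL)$, each step of (1) contracts the expected gap by $1-1/(n\kappa)$. Oracle lower bounds for deterministic smooth optimization, such as [6], cannot yield (2), because a method with memory obtains a gradient from $n$ probes.

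The closest results concern successive over-relaxation (SOR), which is (1) with $T=n$. Oswald [7] proved a decrease of order $1/(\kappa\log n)$ per sweep and showed that the logarithm is necessary. This corresponds to the endpoint $\rho=1$ of (2). Oswald and Zhou [8] removed the logarithm in expectation by random reordering, and deterministically by an ordering that depends on the matrix. A model-free controller does not know the matrix. Li and Sun [9] recently obtained the tight rate for random permutations. Under a different normalization, lower bounds for particular deterministic orders appear in [10], [11].

The present paper improves the exponent of the logarithm from $1$ to $2/3$ with a signal that uses neither randomness nor the matrix. Its converse covers arbitrary directions and amplitudes subject to Assumptions 2 and 3.

Several ingredients are borrowed. The dyadic splitting of a triangular matrix is classical and underlies [7]. Reversing a sweep to cancel errors is the idea of symmetric SOR and of FlipFlop [12]; here each dyadic scale is reversed separately. The tracking argument follows [1], [13]. The converse uses an energy inequality familiar from LMS filtering [14] and the column selection theorem of [15].

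*Organization.* Section II sets up the network problem, and Section III defines the signal. Section IV proves the convergence and tracking bounds. Section V proves the converse, and Section VI concludes.

## II. Network Optimization Framework

We use the problem of [1] with a linear network, a quadratic output cost and affine output constraints. After eliminating the output, the problem at time $k$ is

$$\min_{x\in\mathcal X}\ f_k(x)+\tfrac12x^{\mathsf T}Hx+h_k^{\mathsf T}x\quad\text{subject to}\quad Ax\le\beta_k.$$

The set $\mathcal X$ is closed and convex. The local cost $f_k$ is convex, differentiable and known. The data $H\succeq0$, $A$, $h_k$ and $\beta_k$ are unknown, and measurements are exact.

Let $z=(x,\lambda)$, with $\lambda$ in a box $\Lambda$ in the nonnegative orthant. With regularization parameters $p,d\ge0$, the primal-dual operator is $\phi_k(z)=(\Gamma_k(z),0)+\psi_k(z)$, where

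$$\Gamma_k(z)=Hx+h_k+A^{\mathsf T}\lambda,\qquad\psi_k(z)=\big(\nabla f_k(x)+px,\ \beta_k-Ax+d\lambda\big).$$

Only $\Gamma_k$ requires exploration. The desired trajectory consists of the saddle points $z_k^*$ of the regularized Lagrangian on $\mathcal X\times\Lambda$. The following assumption is needed only for Theorem 2.

**Assumption 1.** Each $\phi_k$ is $\mu$-strongly monotone, and $\phi_k,\Gamma_k,\psi_k$ are $L$-Lipschitz. At every fixed $z$, each of $\Gamma_k(z)$ and $\psi_k(z)$ changes by at most $e_f$ per step. Moreover,

$$\|z_{k+1}^*-z_k^*\|\le\sigma,\qquad\|\Gamma_k(z_k^*)\|+\|\psi_k(z_k^*)\|\le B.$$

## III. Model-Free Primal-Dual Method with Scrambled Exploration

Take the harmonic sinusoids

$$\xi(t)=\big(\sqrt2\sin\omega_lt\big)_{l=1}^n,\qquad\omega_l=\pi(l-\tfrac12)/n.\tag{3}$$

The vectors $u_i=\xi(i+\frac12)/\sqrt n$, $0\le i<n$, form the orthonormal basis of the type-IV discrete sine transform. Any other orthonormal basis would serve equally well.

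Fix an integer $1\le\rho\le J$. For $0\le w<\rho$ and $0\le j<J$, put $\chi_{wj}=(-1)^{\langle w,j\rangle}$, where $\langle w,j\rangle$ is the inner product of the binary expansions. The matrix $\chi$ is a submatrix of a Hadamard matrix of order less than $2J$, so

$$\|\chi\|^2\le2J.\tag{4}$$

One period of the *scrambled signal* consists of $\rho$ sweeps. Sweep $w$ plays each vector $\sqrt n\,u_i$ once. To obtain its order, flip bit $j$ of every index $i$ whenever $\chi_{wj}=-1$, and sort by the resulting integers. The period is $T=\rho n$.

---

**Algorithm.** Start from $z_0\in\mathcal X\times\Lambda$. At time $k$:

**[S1] (exploration)** Apply $x_k\pm\epsilon\xi_k$. Obtain $\xi_k^{\mathsf T}\Gamma_k(z_k)$ from the differences of the measured cost and constraint values, and $Ax_k-\beta_k$ from the mean of the constraint values.

**[S2] (primal step)** Set
$$x_{k+1}=(1-\alpha p)x_k-\alpha\nabla f_k(x_k)-\alpha\xi_k\xi_k^{\mathsf T}\Gamma_k(z_k).$$
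If $T$ divides $k+1$, project the result onto $\mathcal X$.

**[S3] (dual step)** Set
$$\lambda_{k+1}=\operatorname{Proj}_\Lambda\{(1-\alpha d)\lambda_k+\alpha(Ax_k-\beta_k)\}.$$

---

**Remark 1.** Projecting the primal variable once per period is the convention analyzed in [1]. The new feature is the order of the samples. Each device still evaluates its own sinusoid, now at a common scrambled time.

## IV. Convergence Analysis

The signals and step sizes compared in (2) are those satisfying the next two assumptions.

**Assumption 2.** The signal has period $T$, and $\frac1T\sum_{k<T}\xi_k\xi_k^{\mathsf T}=I$.

**Assumption 3.** The step size is positive, and $\alpha\|\xi_k\|^2\le2/L$ for every $k$.

The first is the sampled form of [1, Assumption 6], and the scrambled signal satisfies it. The second says exactly that no step of (1) can increase a cost in $\mathcal Q$.

### A. Averaged Primal Step

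Work in the basis $(u_i)$, with $0\preceq H\preceq LI$. Let $H_w$ retain the entry $H_{ii'}$ when $i'$ precedes $i$ in sweep $w$, and have zeros elsewhere. A single $H_w$ can have norm of order $LJ$. The next lemma shows that all the sweeps together obey the same bound.

**Lemma 1.** *For any vectors $a_0,\dots,a_{\rho-1}$,*

$$\Big\|\sum_wH_wa_w\Big\|\le LJ\Big(\sum_w\|a_w\|^2\Big)^{1/2}.$$

*Proof.* Suppose $j$ is the highest bit at which $i$ and $i'$ differ. Then $i'$ precedes $i$ in sweep $w$ exactly when $\chi_{wj}\operatorname{sgn}(i-i')=1$. Let $S_j$ have entries $\operatorname{sgn}(i-i')H_{ii'}$ on these pairs and zeros elsewhere. Then

$$H_w=\tfrac12(H-\operatorname{diag}H)+\tfrac12\sum_j\chi_{wj}S_j.$$

The matrix $S_j$ is block diagonal, with blocks $\left(\begin{smallmatrix}0&-K^{\mathsf T}\\K&0\end{smallmatrix}\right)$ in which $K$ is a submatrix of $H-\frac L2I$. Hence $\|S_j\|\le L/2$.

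Write $\|a\|^2=\sum_w\|a_w\|^2$. By Cauchy–Schwarz and (4),

$$\sum_j\Big\|\sum_w\chi_{wj}a_w\Big\|\le\sqrt J\sqrt{2J}\,\|a\|.$$

Since $\|H-\operatorname{diag}H\|\le L$, the norm in the statement is at most $\big(\frac12\sqrt\rho+\frac{\sqrt2}4J\big)L\|a\|\le LJ\|a\|$. ∎

**Lemma 2.** *Use the scrambled signal with $\gamma:=\alpha T\le1/(4L)$. Suppose*

$$G_{k+1}=G_k-\alpha H\xi_k\xi_k^{\mathsf T}G_k+\varepsilon_k\quad(0\le k<T-1),\qquad\sum_k\|\varepsilon_k\|\le D.$$

*Put $\vartheta=\gamma L\max\{1,J\rho^{-3/2}\}$. Then, for all $t\le T$,*

$$\Big\|\alpha\sum_{k<t}\xi_k\xi_k^{\mathsf T}G_k\Big\|\le4\gamma(\|G_0\|+D),\tag{5}$$

$$\Big\|\frac1T\sum_{k<T}\xi_k\xi_k^{\mathsf T}G_k-G_0\Big\|\le8\vartheta(\|G_0\|+D)+D.\tag{6}$$

*Proof.* Let $\eta=\alpha n=\gamma/\rho$. Let entry $i$ of $a_w$ be $u_i^{\mathsf T}G_k$, where $k$ is the time at which sweep $w$ plays $u_i$. Unrolling the recursion gives

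$$(I+\eta H_w)a_w=G_0-\eta H\sum_{w'<w}a_{w'}+\tilde\varepsilon_w.\tag{7}$$

Here $\tilde\varepsilon_w$ is a sum of coordinate projections of the $\varepsilon_k$, so its norm is at most $D$.

The symmetric part of $I+\eta H_w$ is $I+\frac\eta2(H-\operatorname{diag}H)\succeq\frac12I$. Thus $\bar a=\max_w\|a_w\|$ satisfies $\bar a\le2(\|G_0\|+\gamma L\bar a+D)$, and so $\bar a\le4(\|G_0\|+D)$. The left side of (5) is at most $\eta\rho\bar a$, which proves (5).

The average in (6) equals $\rho^{-1}\sum_wa_w$. Average (7) over $w$ and apply Lemma 1. The left side of (6) is then at most

$$\gamma L\bar a+D+\frac\eta\rho LJ\sqrt\rho\,\bar a\le2\vartheta\bar a+D.\qquad∎$$

**Theorem 1.** *Run (1) with the scrambled signal and $\alpha TL=\frac1{16}\min\{1,\rho^{3/2}/J\}$. Then, for every $F\in\mathcal Q$,*

$$F(x_T)\le\Big(1-\frac{\min\{1,\rho^{3/2}/J\}}{32\kappa}\Big)F(x_0).$$

*In particular, the first inequality in (2) holds.*

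*Proof.* Apply Lemma 2 with $G_k=\nabla F(x_k)$, $D=0$ and $\vartheta=1/16$. It gives $x_T=x_0-\gamma(G_0+s)$ with $\|s\|\le\|G_0\|/2$. Therefore

$$F(x_T)\le F(x_0)-\big(\tfrac\gamma2-\tfrac98L\gamma^2\big)\|G_0\|^2\le F(x_0)-\tfrac\gamma4\|G_0\|^2.$$

Now use $\|G_0\|^2\ge2\mu F(x_0)$. Assumption 3 holds because $\alpha n\le\gamma$.

If $T/n$ is not an integer, use $\lfloor T/n\rfloor$ sweeps and pad the period with zeros. Rescaling $\xi_k$ and $\alpha$ with $\alpha\xi_k\xi_k^{\mathsf T}$ fixed restores Assumption 2. ∎

### B. Tracking of the Desired Trajectory

**Theorem 2.** *Under Assumption 1, run [S1]–[S3] with $T=n\lceil J^{2/3}\rceil$ and $0<\alpha\le c\mu/(L^2T)$. Then*

$$\limsup_{k\to\infty}\|z_k-z_k^*\|\le\frac C\mu\Big(\frac\sigma\alpha+\alpha TLB+Te_f\Big).$$

*Proof.* Consider one period, starting at time $0$. Put $\gamma=\alpha T$ and

$$N=\|\Gamma_0(z_0)\|+\|\psi_0(z_0)\|+Te_f,\qquad Z=\max_{k<T}\|z_k-z_0\|.$$

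For $k<T$,

$$\|\psi_k(z_k)-\psi_0(z_0)\|\le LZ+Te_f.\tag{8}$$

Apart from the exploration term, each step before the primal projection therefore has length at most $\alpha(N+LZ)$. So Lemma 2 applies to $G_k=\Gamma_k(z_k)$, with $D=\gamma L(N+LZ)+Te_f$ and $\vartheta=\gamma L\le1/4$.

By (5),

$$Z\le4\gamma(\|G_0\|+D)+\gamma(N+LZ)\le6\gamma N+2\gamma LZ.$$

Hence $Z\le12\gamma N$ and $D\le4\gamma LN+Te_f$.

On a box, $T$ projected steps with a constant increment equal one projected step with the total increment. Combining this fact with (6), (8) and nonexpansiveness of projections gives

$$\big\|z_T-\operatorname{Proj}_{\mathcal X\times\Lambda}\{z_0-\gamma\phi_0(z_0)\}\big\|\le C\gamma(\gamma LN+Te_f).$$

The projected map fixes $z_0^*$ and has Lipschitz constant at most $(1-2\gamma\mu+\gamma^2L^2)^{1/2}$. Write $r_k=\|z_k-z_k^*\|$, so that $N\le B+2Lr_0+Te_f$. For small enough $c$,

$$r_T\le(1-\gamma\mu/2)\,r_0+C\gamma(\gamma LB+Te_f)+T\sigma.$$

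Iterating proves the bound at multiples of $T$. Within a period, $r_k\le r_0+12\gamma N+T\sigma$, which changes only the constant. ∎

## V. Limits of Deterministic Exploration

Given an arbitrary signal, we construct a cost on which it makes little progress. We first find a sequence of gradients that the probes barely see. We then choose the Hessian so that a few small moves of the input generate this sequence.

Normalize $L=1$ and $x^*=0$, so that $\mu=1/\kappa\le1/2$. Put $v_k=\sqrt\alpha\,\xi_k$ and $\|x\|_H^2=x^{\mathsf T}Hx$. The lemmas of this section use only

$$\|v_k\|^2\le2,\qquad\sum_{k<T}v_kv_k^{\mathsf T}\preceq\gamma I,\qquad1\le\rho=T/n\le J,\qquad0<\gamma\le6J.\tag{9}$$

Under Assumptions 2 and 3 we can take $\gamma=\alpha T$, and taking traces gives $\gamma\le2\rho$. Lemmas 4–6 assume that $n$ exceeds a sufficiently large absolute constant $n_0$.

### A. Comparison Paths

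It suffices to construct an approximate trajectory.

**Lemma 3.** *Let $0\prec H\preceq0.8I$ and $\hat x_{k+1}=\hat x_k-a_kv_k$, with arbitrary scalars $a_k$. Let $x_k$ solve (1) from $\hat x_0$. Put $b_k=v_k^{\mathsf T}H\hat x_k$ and $s_k=v_k^{\mathsf T}Hx_k$ for $k<T$. Then*

$$\|x_T-\hat x_T\|_H^2+\|s\|^2\le C(\|a\|^2+\|b\|^2),\qquad\|x_0\|_H^2-\|x_T\|_H^2\le2\|s\|^2.$$

*Proof.* The difference $e_k=x_k-\hat x_k$ satisfies $e_{k+1}=e_k-(s_k-a_k)v_k$ and $v_k^{\mathsf T}He_k=s_k-b_k$. Since $v_k^{\mathsf T}Hv_k\le1.6$,

$$\begin{aligned}\|e_{k+1}\|_H^2-\|e_k\|_H^2&\le-0.4(s_k-a_k)^2+2(s_k-a_k)(b_k-a_k)\\&\le-0.2(s_k-a_k)^2+5(b_k-a_k)^2.\end{aligned}$$

Summing gives the first claim. The second follows from $\|x_k\|_H^2-\|x_{k+1}\|_H^2=(2-v_k^{\mathsf T}Hv_k)s_k^2$. ∎

The comparison path will move only at a few times, called *ticks*. Put

$$R=\lfloor n^{1/4}\rfloor,\qquad m=\lceil T/R\rceil\le2T/R,$$

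and fix a threshold $\eta>0$. Divide $\{0,\dots,T-1\}$ into at most $R$ consecutive blocks of length at most $m$. Go through the blocks in order. In each, select one tick $t$, if there is one, such that $\|v_t\|^2\ge\eta$ and $\hat v_t=v_t/\|v_t\|$ satisfies

$$|\hat v_t^{\mathsf T}\hat v_{t'}|\le\frac1{2R}\quad\text{for all earlier ticks }t'.\tag{10}$$

The Gram matrix of the tick directions then has spectrum in $[1/2,3/2]$.

Let $\mathcal T$ consist of the ticks and the endpoints $-1$ and $T-1$. A *gap* is an integer interval $(t,t']$ between consecutive points of $\mathcal T$. It is *long* if it has more than $m\sqrt R$ elements.

**Lemma 4.** *The sum of $\|v_k\|^2$ over all long gaps is at most $\omega n$ in each of the following cases:*

*(i) $\eta=\sqrt\rho/J$ and $\omega=2\eta\rho$;*

*(ii) $\|v_k\|^2=\eta=\gamma/\rho$ for all $k$, and $\omega=0$.*

*Proof.* A probe that violates (10) against the tick $t'$ has $\|v_k\|^2\le4R^2(v_k^{\mathsf T}\hat v_{t'})^2$. By (9), the squared norms of all violating probes sum to at most $4R^3\gamma$.

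A block that has a tick and meets the gap $(t,t']$ contains $t$ or $t'$. Outside at most two blocks, every probe in a gap therefore violates (10) or has squared norm below $\eta$.

There are at most $\sqrt R$ long gaps. In case (i), the sum is thus at most $\eta T+4R^3\gamma+4m\sqrt R$. The last two terms are $o(T/J)$ and $\eta\ge1/J$, so the sum is at most $2\eta T$.

In case (ii), at most $4R^3\rho\le4m$ probes violate (10). Every gap has at most $6m$ elements, so none is long. ∎

### B. A Gradient Sequence Hidden from the Probes

Let $U$ be the orthogonal complement of the tick directions, so $\dim U\ge n/2$. For $i\in\mathbb Z$, let $t_i$ be the point of $\mathcal T$ nearest to $im$, with ties resolved downward. This sequence is nondecreasing. It equals $-1$ for $i<0$ and $T-1$ for $i\ge R$.

We use the following case of a theorem of Guruswami and Sinop.

**Column selection** [15, Theorem 1.1]. *For every real matrix $Y$ and integer $r\ge1$, there is a set of at most $2r$ columns such that the orthogonal projector $P$ onto their span satisfies*

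$$\|Y-PY\|_F^2\le2\min_{\operatorname{rank}Y'\le r}\|Y-Y'\|_F^2.$$

**Lemma 5.** *In either case of Lemma 4, there are a unit vector $g\in U$ and vectors $g',\delta_0,\dots,\delta_{R-1}\in U\cap g^\perp$ with the following properties. The vectors*

$$G_k=g+g'+\sum_{0\le i<R:\ t_i<k}\delta_i$$

*and the operator norm of the matrix with columns $\delta_i$ satisfy*

$$\sum_{k<T}(v_k^{\mathsf T}G_k)^2\le\theta^2:=32\omega+16\gamma n^{-1/3},\qquad\big\|[\delta_0\cdots\delta_{R-1}]\big\|\le\tau:=\frac{C_1\rho}{J\sqrt R},$$

*where $C_1$ is an absolute constant.*

*Proof.* Replace each $v_k$ by its projection onto $U$, and work in $U$. This preserves (9) and the bound of Lemma 4. Let $M$ be the sum of $v_kv_k^{\mathsf T}$ over the long gaps. Then $M\preceq\gamma I$ and $\operatorname{tr}M\le\omega n$.

*Step 1: partitions.* Fix an integer $\sqrt R\le l\le R$ and a residue class modulo $l$. The nonempty intervals $\mathcal I=(t_i,t_{i+l}]$, with $i$ in that class, partition $\{0,\dots,T-1\}$ into at most $R+1$ parts. Call $\mathcal I$ *short* if $|\mathcal I|\le3lm$.

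Every other part is a long gap. Indeed, if $[im,(i+l)m]$ meets $\mathcal T$, each of its endpoints is within $lm$ of $\mathcal T$, and $\mathcal I$ is short. If it does not, a nonempty $\mathcal I$ is a single gap, which is long unless $\mathcal I$ is short.

*Step 2: choice of $g$.* For any such partition and any collection of its parts, let $\Pi$ be the projector onto the orthogonal complement of all probes in the collection. For each part $\mathcal I$, let $P_{\mathcal I}$ be the projector onto $\operatorname{span}\{\Pi v_k:k\in\mathcal I\}$. Over all choices, there are $\exp(O(n^{1/4}))$ matrices of the forms

$$I-\Pi,\qquad P_{\mathcal I},\qquad\Pi M\Pi/\gamma.$$

Each such matrix $W$ satisfies $0\preceq W\preceq I$. On the unit sphere of $U$, the function $g^{\mathsf T}Wg$ is $2$-Lipschitz and has mean at most $2\operatorname{tr}W/n$. By Lévy's concentration inequality [16], it exceeds its mean by $n^{-1/3}$ with probability at most $2\exp(-cn^{1/3})$. We can therefore fix a unit vector $g$ with

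$$g^{\mathsf T}Wg\le2\operatorname{tr}W/n+n^{-1/3}\quad\text{for all these }W.\tag{11}$$

*Step 3: duality.* Let $g'$ range over $g^\perp$, and let the $\delta_i$ range over $g^\perp$ subject to the operator norm bound. The resulting vectors $(v_k^{\mathsf T}G_k)_{k<T}$ form a closed convex set, since it is an affine space plus a compact convex set.

Suppose this set misses the closed ball of radius $\theta$. Then some $\nu\in\mathbb R^T$ strictly separates the two. With $q_i=\sum_{k>t_i}\nu_kv_k$, this reads

$$\inf\Big\{q_{-1}^{\mathsf T}(g+g')+\sum_{i=0}^{R-1}q_i^{\mathsf T}\delta_i\Big\}>\theta\|\nu\|.$$

Hence $q_{-1}$ is a positive multiple of $g$. Rescale $\nu$ so that $q_{-1}=g$. Let $Q$ have columns $(I-gg^{\mathsf T})q_i$, $0\le i<R$. Duality of the operator and nuclear norms gives

$$\tau\|Q\|_*+\theta\|\nu\|<1.\tag{12}$$

*Step 4: singular values.* Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $Q$, and put $\zeta_r^2=\sum_{j\ge r}\varsigma_j^2$. We claim that

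$$\zeta_r^2\ge\frac{cR}{\rho^2r}\qquad\text{for }1\le r\le r_*:=\Big\lfloor\frac{\sqrt R}{192\rho}\Big\rfloor.\tag{13}$$

Take $l=\lfloor R/(96\rho r)\rfloor$, so that $l\ge R/(192\rho r)\ge\sqrt R$. Let $\mathcal S$ be spanned by $g$ and the first $r-1$ left singular vectors of $Q$. Since $q_i=g$ for $i<0$ and $q_i=0$ for $i\ge R$,

$$\sum_{i\in\mathbb Z}\operatorname{dist}(q_i,\mathcal S)^2\le\zeta_r^2.$$

Some residue class modulo $l$ contributes at most $\zeta_r^2/l$ to this sum. For its partition, put

$$d_{\mathcal I}=q_i-q_{i+l}=\sum_{k\in\mathcal I}\nu_kv_k.$$

Then $\sum_{\mathcal I}d_{\mathcal I}=g$ and $\sum_{\mathcal I}\operatorname{dist}(d_{\mathcal I},\mathcal S)^2\le4\zeta_r^2/l$.

Apply column selection to the vectors $d_{\mathcal I}$ with $\mathcal I$ short. It selects at most $2r$ short parts. The projector $\Pi$ of this collection annihilates the selected vectors, so

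$$\sum_{\mathcal I\text{ short}}\|\Pi d_{\mathcal I}\|^2\le8\zeta_r^2/l.$$

The rank of $I-\Pi$ is at most $6rlm\le n/8$. By (11),

$$\tfrac12\le g^{\mathsf T}\Pi g=\sum_{\mathcal I}g^{\mathsf T}\Pi d_{\mathcal I}.$$

By (11) and (12), the parts that are not short contribute at most

$$\|\nu\|\,(g^{\mathsf T}\Pi M\Pi g)^{1/2}\le\theta^{-1}(2\omega+\gamma n^{-1/3})^{1/2}=\tfrac14.$$

For the short parts, $g^{\mathsf T}\Pi d_{\mathcal I}=(P_{\mathcal I}g)^{\mathsf T}\Pi d_{\mathcal I}$, and (11) gives

$$\sum_{\mathcal I}\|P_{\mathcal I}g\|^2\le2\rho+(R+1)n^{-1/3}\le3\rho.$$

Cauchy–Schwarz now yields $\frac14\le(24\rho\,\zeta_r^2/l)^{1/2}$, which proves (13).

*Step 5: summation over scales.* Stechkin's inequality states that $\sum_r\zeta_r/\sqrt r\le2\sum_j\varsigma_j$. To verify it, note that the left side is a norm of the sequence $\varsigma$. On a sequence of $h$ ones followed by zeros, this norm is at most $\sqrt h\sum_{r\le h}r^{-1/2}\le2h$. Every finite nonincreasing nonnegative sequence is a nonnegative combination of such sequences.

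By (13) and $\rho\le J$,

$$\|Q\|_*\ge\frac{c\sqrt R}\rho\sum_{r\le r_*}\frac1r\ge\frac{cJ\sqrt R}\rho.$$

This contradicts (12) when $C_1$ is large enough. ∎

### C. The Worst-Case Cost

**Lemma 6.** *In either case of Lemma 4, there are a symmetric $H$ with $\mu I\preceq H\preceq0.8I$ and a comparison path as in Lemma 3 such that*

$$\|\hat x_0\|_H^2\ge\kappa,\qquad\|\hat x_T-\hat x_0\|\le\frac{C\rho}J,\qquad\|a\|^2+\|b\|^2\le C\Big[\omega+\frac{\rho^2}{J^2}\Big(\frac1\eta+\gamma\Big)\Big].$$

*Proof.* Take the vectors of Lemma 5. For a tick $t$, let $n_t$ count the indices $0\le i<R$ with $t_i=t$. Thus $\sum_tn_t\le R$. Define jumps and their partial sums by

$$j_t=\pm15\tau\sqrt{n_t}\,\hat v_t,\qquad y_k=\sum_{\text{ticks }t<k}j_t.$$

For independent uniform signs, (9) gives

$$\mathbb E\sum_{k<T}(v_k^{\mathsf T}y_k)^2\le\gamma\sum_t\|j_t\|^2\le225\gamma R\tau^2.$$

Fix signs for which the sum obeys this bound.

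Let $E$ be the linear map that vanishes on $U$ and satisfies $Ej_t=\sum_{i:t_i=t}\delta_i$, with $E\hat v_t=0$ if $n_t=0$. The matrix with columns $n_t^{-1/2}\sum_{i:t_i=t}\delta_i$, for $n_t>0$, has norm at most $\tau$. The Gram bound on the tick directions therefore gives $\|E\|\le\sqrt2/15<0.1$.

Since $E$ maps $U^\perp$ into $U\cap g^\perp$, the matrix $E+E^{\mathsf T}$ has norm $\|E\|$ and annihilates $g$. Set

$$H=\mu gg^{\mathsf T}+0.7(I-gg^{\mathsf T})+E+E^{\mathsf T},\qquad\hat x_k=H^{-1}G_0+y_k.$$

Then $Hg=\mu g$, and the other eigenvalues lie in $[0.6,0.8]$. Because $g^{\mathsf T}G_0=1$, we have $\|\hat x_0\|_H^2=G_0^{\mathsf T}H^{-1}G_0\ge1/\mu=\kappa$.

Each jump is a multiple of $v_t$, so $\hat x$ is a comparison path, with $\|a\|^2\le225R\tau^2/\eta$. For $k<T$, we have $y_k\in U^\perp$ and $Ey_k=G_k-G_0$. Hence

$$H\hat x_k=G_k+0.7y_k,\qquad\|b\|^2\le2\theta^2+225\gamma R\tau^2.$$

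The Gram bound also gives $\|y_T\|^2\le CR\tau^2$. Finally, use $R\tau^2=C_1^2\rho^2/J^2$ and $n^{-1/3}\le C/J^2$. ∎

The exponent in (2) comes from the threshold $\eta$. Ignoring weak probes costs $\eta\rho$, while moving along the ticks costs $\rho^2/(J^2\eta)$. The choice $\eta=\sqrt\rho/J$ makes both equal to $\rho^{3/2}/J$.

**Theorem 3.** *Let Assumptions 2 and 3 hold with $T\le nJ^{2/3}$. Then there are $F\in\mathcal Q$ and $x_0\ne x^*$ such that*

$$F(x_T)\ge\Big(1-\frac{C\rho^{3/2}}{\kappa J}\Big)F(x_0).$$

*Proof.* For $n\ge n_0$, Lemmas 3 and 6 in case (i) give, under (9) alone,

$$1-\frac{F(x_T)}{F(x_0)}\le\frac C\kappa\Big(\frac{\rho^{3/2}}J+\frac{\gamma\rho^2}{J^2}\Big).\tag{14}$$

Since $\gamma\le2\rho$ and $\rho^{3/2}\le J$, the second term is at most twice the first.

For $n<n_0$, apply Lemma 3 with $H=\mu I$ and a constant path of norm $1/\mu$. The relative decrease is at most $C\rho/\kappa$, which suffices because $J$ is bounded. ∎

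This completes the proof of (2).

### D. Consequences over Many Periods

Repeating a short signal of constant amplitude does not recover the loss.

**Corollary 1.** *In Theorem 3, suppose also that $\|\xi_k\|^2=n$ for all $k$. If $P$ periods halve the gap for every $F\in\mathcal Q$ and every $x_0$, then $PT\ge c\,nJ/\sqrt\rho$.*

*Proof.* For $n<n_0$ this follows from $PT\ge n$. Otherwise, Lemma 6 in case (ii) gives

$$\|a\|^2+\|b\|^2\le C\rho^2J^{-2}(\rho/\gamma+\gamma).$$

If $\gamma\le1$, use $\|x_T-x_0\|_H\le\sqrt\gamma\,\|s\|$. If $1\le\gamma\le2\rho$, use $\|x_T-x_0\|_H\le\|x_T-\hat x_T\|_H+\|\hat x_T-\hat x_0\|$. In both cases, Lemma 3 yields $\|x_T-x_0\|_H\le C\rho^{3/2}/J$.

The period map is nonexpansive in $\|\cdot\|_H$, so $\|x_{PT}-x_0\|_H\le CP\rho^{3/2}/J$. Since $\|x_0\|_H\ge1$, halving the gap requires $P\ge cJ\rho^{-3/2}$. ∎

In its natural order, the signal $\xi_k=\xi(k+\frac12)$ from (3) has period $4n$ and norm $\sqrt n$. It therefore needs at least order $n\log n$ steps to halve the gap. For fixed $\kappa$, the same samples in scrambled order need only order $n(\log n)^{2/3}$.

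The last result concerns a cost with fixed Hessian whose minimizer $x_k^*$ moves by at most $\sigma$ per step.

**Corollary 2.** *Let $n$ be sufficiently large, and let Assumptions 2 and 3 hold. Suppose that*

$$\sum_{k<\lfloor nJ^{2/3}\rfloor}\xi_k\xi_k^{\mathsf T}\preceq3nJ^{2/3}I,$$

*as is automatic when $T\le2nJ^{2/3}$. Then, for some such cost with $\mu I\preceq H\preceq LI$, the iteration (1) has*

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\ge c\,\sigma nJ^{2/3}/\sqrt\kappa.$$

*Proof.* Since $\alpha\le2/n$, we may apply (14) to the first $K=\lfloor c_0nJ^{2/3}\rfloor$ steps with $\gamma=6J^{2/3}$. For a small absolute $c_0$, this gives a nonzero solution $\bar x_k$ of the static iteration with $\|\bar x_K\|_H\ge\frac12\|\bar x_0\|_H$. Normalize $\|\bar x_0\|_H^2=\mu$. Then $\|\bar x_k\|\le1$ for all $k$, and $\|\bar x_K\|\ge\sqrt\mu/2$.

Move the minimizer by $\pm\sigma\bar x_{k+1}$ at each step $k<K$, using one sign throughout. By linearity, this adds $\mp K\sigma\bar x_K$ to the tracking error at time $K$. For one of the signs, that error has norm at least $K\sigma\sqrt\mu/2$. Repeat the construction on disjoint windows starting at multiples of $T$. ∎

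**Remark 2.** In this setting Theorem 2 applies with $B=0$ and $e_f=L\sigma$. Its largest step size gives a tracking error of at most $C\kappa^2\sigma nJ^{2/3}$. For fixed $\kappa$, the scrambled signal thus has the optimal order among the signals of Corollary 2.

## VI. Conclusions and Future Work

On quadratic costs, the shortest deterministic exploration period that makes the progress of a full gradient step has order $n(\log n)^{2/3}$. Formula (2) gives the sharp loss at every shorter period, and a reordering of sinusoidal samples attains it.

The result concerns the update of [1], which acts on each measurement immediately. A controller that holds its input for $n$ steps and stores the measurements is not subject to the converse. The constants have not been optimized, so the comparison between signals is asymptotic in $n$.

Three questions remain open here: whether the exponent $2/3$ changes for non-quadratic costs, whether steps violating Assumption 3 can help, and whether Corollary 2 holds without its balance condition.
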